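\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ha}{\mathcal{H}_\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf\Large High-Level Escape Rates of Strongly Dependent Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Let $X$ be a standard stationary Gaussian process satisfying Pickands' local condition, and let $\mu(u)$ be its rate of exceedances of a high level $u$. We study the exponential rate $\theta_2(u)$ at which $\PP\{\sup_{[0,T]}|X|\le u\}$ decays as $T\to\infty$. We prove that $\theta_2(u)\sim2\mu(u)$ as $u\to\infty$ if and only if $R(\lambda)\log\lambda\to0$. Here $R(\lambda)$ is the spectral mass lying above height $\lambda$, singular part included. Berman's condition is neither necessary nor sufficient. If $X$ has a spectral density that is bounded outside a compact set, we find the exact asymptotics of $\theta_2(u)$, however slowly the correlations decay, outside a set of levels of finite logarithmic measure. This set is needed in general, but not when $R$ is mildly regular. The results also hold, without the factor $2$, for the one-sided (persistence) exponents, provided that the spectral measure of $[-\varepsilon,\varepsilon]$ is $O(\varepsilon)$.

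\section{Introduction}

Let $\{X(t),t\in\R\}$ be a stationary Gaussian process with continuous paths that is standard, meaning that it has mean $0$ and variance $1$. Throughout the paper its correlation function obeys Pickands' condition
\begin{equation}\label{loc}
r(t)=1-|t|^\alpha+o(|t|^\alpha)\ \text{ as }t\to0,\qquad r(t)<1\ \text{ for }t>0,
\end{equation}
where $\alpha\in(0,2]$. We write $\varphi$, $\Phi$ and $\Psi=1-\Phi$ for the density, distribution function and tail of a standard normal variable $\N$. By the theorem of Pickands (1969), see also Piterbarg (1996), for each fixed $h>0$
\begin{equation}\label{pick}
\pk{\sup_{t\in[0,h]}X(t)>u}\sim h\mu(u)\quad\text{as }u\to\infty,\qquad \mu(u)=\Ha u^{2/\alpha}\Psi(u),
\end{equation}
where $\Ha\in(0,\infty)$ is the Pickands constant. Consider the probabilities
$$P_1(T,u)=\pk{\sup_{t\in[0,T]}X(t)\le u},\qquad P_2(T,u)=\pk{\sup_{t\in[0,T]}|X(t)|\le u}.$$
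Treating high exceedances as a Poisson stream gives the approximation
\begin{equation}\label{pois}
P_\kappa(T,u)\approx e^{-\kappa T\mu(u)},\qquad\kappa=1,2.
\end{equation}
Under Berman's condition $r(t)\log t\to0$, this is correct in the limit $u\to\infty$ as long as $T\mu(u)$ stays bounded; see Leadbetter et al.\ (1983), and Seleznjev (1991) for sequences of processes. Berman (1991) gives sufficient conditions of a spectral kind. The Gumbel limit follows, because $T\mu(b_T+x/a_T)\to e^{-x}$ for
$$a_T=\sqrt{2\log T},\qquad b_T=a_T+a_T^{-1}\log\bigl((2\pi)^{-1/2}\Ha a_T^{2/\alpha-1}\bigr).$$

Mittal and Ylvisaker (1975) showed that other limits arise when Berman's condition fails; see Li and Muirhead (2026) for recent work. The two-sided problem was treated by Tan, Hashorva and Peng (2012). For a single process their results read as follows.

\medskip\noindent{\bf Theorem A.} {\sl Assume \eqref{loc} and $r(t)\to0$ as $t\to\infty$.

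(i) If $r(t)\log t\to\gamma\in[0,\infty)$, $u\to\infty$ and $T\mu(u)\to\tau\in(0,\infty)$, then
$$P_2(T,u)\to\E\exp\bigl(-2\tau e^{-\gamma}\cosh(\sqrt{2\gamma}\,\N)\bigr).$$
For $\tau=\infty$ the limit is $0$.

(ii) If $r$ is convex on $[0,\infty)$ and $r(t)\log t$ eventually increases to $\infty$, then the random variable $r(T)^{-1/2}\bigl(\sup_{[0,T]}|X|-(1-r(T))^{1/2}b_T\bigr)$ converges in law to $|\N|$.}

\medskip
These results describe the range in which $P_\kappa(T,u)$ is of order one. For longer horizons they say only that it tends to zero. So they do not decide whether $\kappa\mu(u)$ is the actual rate of decay in \eqref{pois}. That rate is measured by
$$\underline\theta_\kappa(u)=\liminf_{T\to\infty}\frac{-\log P_\kappa(T,u)}{T},\qquad
\overline\theta_\kappa(u)=\limsup_{T\to\infty}\frac{-\log P_\kappa(T,u)}{T},$$
which we call the escape rates. A formula containing $\theta_\kappa$ is meant to hold for both of them. The Gaussian correlation inequality makes $-\log P_2(T,u)$ subadditive in $T$, so
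\begin{equation}\label{sub}
\underline\theta_2(u)=\overline\theta_2(u)=\inf_{T>0}\frac{-\log P_2(T,u)}{T}.
\end{equation}

The study of these rates goes back to Rice and to Slepian (1962); $\theta_1$ is known as the persistence exponent and $\theta_2$ as the ball exponent. The closest earlier work is that of Feldheim, Feldheim and Mukherjee (2021). They prove existence and continuity theorems for both exponents. They also show that $\theta_2$ ignores the singular part of the spectral measure, and is positive exactly when there is an absolutely continuous part. For the subexponential decay of $P_1$ under long memory, see Dembo and Mukherjee (2017) and Feldheim, Feldheim and Muirhead (2026). For the Ornstein--Uhlenbeck process $\theta_\kappa(u)$ is a principal eigenvalue, and $\theta_\kappa(u)\sim\kappa\mu(u)$ is classical. We know of no general result of this kind. The normal comparison lemma, on which Theorem A(i) rests, has an additive error that swamps an exponentially small probability. Its multiplicative form, due to Li and Shao (2002), gives exponential bounds for nonnegative summable correlations.

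In this paper we give a necessary and sufficient condition for $\theta_\kappa(u)\sim\kappa\mu(u)$. Under a boundedness assumption at high frequencies, we also find the formula that replaces this relation, at most levels, when the condition fails. Both answers are expressed through the distribution of the values of the spectral density, and not through the decay of $r$. The main tool is an inequality of Janson type for Gaussian measures (Lemma \ref{insert}), whose error is of second order in the correlations.

The results are stated in Section 2 and proved in Section 3.

\section{Main Results}

Write $r(t)=\int e^{i\omega t}F(d\omega)$ and $F(d\omega)=f(\omega)d\omega+F_s(d\omega)$, with $F_s$ singular. For $\lambda>0$ put
$$f_\lambda=\min(f,\lambda),\qquad \sigma^2(\lambda)=\int_\R f_\lambda(\omega)d\omega,\qquad
R(\lambda)=1-\sigma^2(\lambda)=\int_\R(f-\lambda)_+d\omega+F_s(\R).$$
Thus $R(\lambda)$ is the variance lost when the spectrum is clipped at height $\lambda$. Two further assumptions will appear:
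\begin{itemize}
\item[(C1).] $f$ is bounded outside some compact set;
\item[(C2).] $F([-\varepsilon,\varepsilon])=O(\varepsilon)$ as $\varepsilon\downarrow0$.
\end{itemize}
Assumption (C1) concerns high frequencies only, and it allows $r$ to decay arbitrarily slowly and irregularly. Assumption (C2) is used only for $\kappa=1$, and part (iii) below shows that it is needed there.

\begin{theo}\label{T1}
Assume \eqref{loc}. In (i) and (ii), let $\kappa=2$, or let $\kappa=1$ and assume (C2).

(i) $\theta_\kappa(u)\sim\kappa\mu(u)$ as $u\to\infty$ if and only if
\begin{equation}\label{crit}
R(\lambda)\log\lambda\to0\quad\text{as }\lambda\to\infty.
\end{equation}

(ii) If (C1) holds, then
$$\limsup_{u\to\infty}\frac{\theta_\kappa(u)}{\kappa\mu(u)}=\exp\Bigl(-\liminf_{\lambda\to\infty}R(\lambda)\log\lambda\Bigr),\qquad
\liminf_{u\to\infty}\frac{\theta_\kappa(u)}{\kappa\mu(u)}=\exp\Bigl(-\limsup_{\lambda\to\infty}R(\lambda)\log\lambda\Bigr).$$
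In particular, for $\gamma\in[0,\infty]$, the ratio tends to $e^{-\gamma}$ if and only if $R(\lambda)\log\lambda\to\gamma$.

(iii) If (C2) fails, then $\underline\theta_1(u)=0$ for every $u$.
\end{theo}

\noindent{\bf Remarks 2.1.} (a) Condition \eqref{crit} holds if $F_s=0$ and $\int f\log_+f<\infty$. In particular it holds if $r\in L^2$.

(b) Berman's condition is not necessary for \eqref{crit}. Take $f(\omega)=\frac12(1+\sum_{j\ge1}2^{-j}\cos t_j\omega)$ on $[-1,1]$, where $t_j$ are rapidly increasing multiples of $\pi$. Then $f$ is bounded, while $r(t_j)=2^{-j-1}$.

(c) It is not sufficient either, even when $F_s=0$ and $r$ decays polynomially. Let $\nu$ be a singular symmetric probability measure with compact support and $\hat\nu(t)=O(|t|^{-c})$ for some $c>0$ (Salem (1951)). Put $f=\sum_{j\ge1}2^{-j}\nu*p_j$, where $p_j$ is the uniform density on $[-\varepsilon_j,\varepsilon_j]$. Then $|r|\le|\hat\nu|$. If the $\varepsilon_j$ are small enough, then $R(\exp 4^j)\ge2^{-j-1}$, so $R(\lambda)\log\lambda\to\infty$. The Gumbel limit holds for this process, and yet $\theta_2(u)=o(\mu(u))$. In (b) and (c), a change of time scale gives \eqref{loc} with $\alpha=2$.

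\medskip
To describe the rate when \eqref{crit} fails, let $F_s=0$. For large $u$ define the effective level $v(u)$ as the large solution $v$ of
\begin{equation}\label{eff}
u=v\,\sigma(L(v)),\qquad\text{where}\quad L(v)=\frac1{v^2\mu(v)}.
\end{equation}
This makes sense, since $v\sigma(L(v))$ is continuous and, for large $v$, strictly increasing to $\infty$.

\begin{theo}\label{T2}
Assume \eqref{loc}, (C1) and $F_s=0$. Let $\kappa=2$, or let $\kappa=1$ and assume (C2).

(i) For all $0<c<1<c'$, as $u\to\infty$,
\begin{equation}\label{sand}
(1-o(1))\,\kappa\mu\bigl(u/\sigma(e^{cu^2/2})\bigr)\le\theta_\kappa(u)\le(1+o(1))\,\kappa\mu\bigl(u/\sigma(e^{c'u^2/2})\bigr).
\end{equation}

(ii) There is a set $E\subset[1,\infty)$ with $\int_Edu/u<\infty$ such that
\begin{equation}\label{main}
\theta_\kappa(u)\sim\kappa\mu(v(u))\quad\text{as }u\to\infty,\ u\notin E.
\end{equation}

(iii) If $R(\lambda)-R(e\lambda)=o(1/\log\lambda)$, then \eqref{main} holds with $E=\emptyset$.
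\end{theo}

\noindent{\bf Remarks 2.2.} (a) The height $L(v)$ has a simple heuristic meaning. Damping a spectral band of width $b$ and height $\lambda$ costs about $b$ per unit time on the logarithmic scale. It removes variance of order $\lambda b$, and so lowers the exceedance rate by about $\lambda b\,v^2\mu(v)$. Damping therefore pays when $\lambda$ exceeds $L(v)$.

(b) In general $E$ cannot be taken bounded; an example follows the proof. At the levels in $E$ our results give only \eqref{sand}.

\medskip
The corollary below returns to finite horizons and to the processes of Theorem A. For convex $r$ we denote the right derivative by $r'$.

\begin{cor}\label{C}
Assume \eqref{loc}.

(i) $-\log P_2(T,u)\sim2T\mu(u)$ as $u\to\infty$, uniformly in $T\ge1$, if and only if \eqref{crit} holds. In that case $P_2(T,b_T+x/a_T)\to\exp(-2e^{-x})$.

(ii) If $r$ is convex on $[0,\infty)$ and $r(t)\log t\to\gamma\in(0,\infty)$, then $-\log P_2(T,u)\sim2e^{-\gamma}T\mu(u)$ whenever $u\to\infty$ and $T\mu(u)\to\infty$.

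(iii) If $r$ is convex on $[0,\infty)$, $r(t)\to0$ and $tr'(t)\log t\to0$, then for every $x\in\R$
$$\lim_{T\to\infty}T\,\theta_2\Bigl((1-r(T))^{1/2}(b_T+x/a_T)\Bigr)=2e^{-x}.$$
This covers every process in Theorem A(ii).
\end{cor}

\section{Further Results and Proofs}

We use the inequalities of Slepian, Anderson and Borell--TIS, and Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. We also use the inequality of Royen (2014): $\E\{g_1(\xi)g_2(\xi)\}\ge\E g_1(\xi)\,\E g_2(\xi)$ for a centered Gaussian vector $\xi$ and even log-concave $g_1,g_2$. The letter $C$ stands for positive constants that may change from line to line. Note that $\mu$ is eventually decreasing and that $\mu(v+o(1/v))\sim\mu(v)$. By \eqref{loc}, a stationary Gaussian process with spectral measure at most $F$ has a continuous version, which we always choose.

Let $\xi$ be a standard Gaussian vector in $\R^d$. Let $\G$ be the class of log-concave functions $g:\R^d\to[0,\infty)$ that are positive near the origin. For $g\in\G$ put
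$$\I(g)=\inf_{z\in\R^d}\E\{g(\xi)e^{\ip z\xi}\}.$$
Then $\I$ is monotone and $\I(g)\le\E g(\xi)$, with equality for even $g$. The expectation is finite, smooth and coercive in $z$, so the infimum is attained. At the minimiser, $\tilde g=ge^{\ip z\cdot}/\I(g)$ is a \emph{centered density}: it is log-concave, $\E\tilde g(\xi)=1$ and $\E\{\xi\tilde g(\xi)\}=0$. Conversely, a centered density lies in $\G$ and has $\I=1$, by Jensen's inequality.

For a Gaussian vector $V=B\xi$ we write $\I\{g(V)\}$ for $\I(g\circ B)$. This is the infimum of $\E\{g(V)e^\eta\}$ over $\eta$ in the linear span of $V$, so it depends only on $g$ and the law of $V$.

Part (a) of the first lemma is a tilted form of the centered correlation inequality of Nakamura and Tsuji (2025), and we do not claim it as new. For related uses of tilting see Mulgund (2026) and arXiv:2612.29273. We include a short proof by Ball's doubling argument, which underlies Milman (2025) and Nakamura and Tsuji (2025).

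\begin{lem}\label{corr}
(a) $\I(g_1g_2)\ge\I(g_1)\I(g_2)$ for $g_1,g_2\in\G$.

(b) For each $\varepsilon>0$ there is $p_0\in(0,1/2)$, not depending on $d$, such that $\I(\one_K)\ge e^{-(1+\varepsilon)p}$ for every closed convex $K$ with $p=\PP\{\xi\notin K\}\le p_0$.

(c) If $\xi=(\xi_1,\xi_2)$ and $g\in\G$, then $\I(g)\le\I(g(\cdot,0))$.
\end{lem}

\begin{proof}
(a) We may assume that $g_1,g_2$ are centered densities. We must then show that $M=\E\{g_1(\xi)g_2(\xi)e^{\ip z\xi}\}\ge1$ for every $z$. For a centered density $g$ put
$$Sg(x)=\E\Bigl\{g\Bigl(\frac{x+\xi}{\sqrt2}\Bigr)g\Bigl(\frac{x-\xi}{\sqrt2}\Bigr)\Bigr\}.$$
If $V,V'$ are independent with density $g$ relative to the Gaussian measure, then $Sg$ is the density of $(V+V')/\sqrt2$. So $Sg$ is again a centered density. For fixed $x$, the integrand is an even log-concave function of $\xi$.

Write $M^2$ as a double integral, rotate the two variables by $\pi/4$, and apply Royen's inequality in one of them. This gives $M^2\ge\E\{Sg_1(\xi)Sg_2(\xi)e^{\sqrt2\ip z\xi}\}$. By iteration,
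$$M^{2^k}\ge\E\bigl\{S^kg_1(\xi)\,S^kg_2(\xi)\,\one(\ip z\xi\ge0)\bigr\}.$$
By the local central limit theorem for bounded densities, $S^kg_i$ converges pointwise to a strictly positive function. By Fatou's lemma the right side has a positive lower limit. Hence $M\ge1$.

(b) Since $p<1/2$, the origin is interior to $K$. We may assume $p=\Psi(x)>0$. Put $s=|z|$. Among sets of given Gaussian measure, the integral of $e^{\ip z\cdot}$ is smallest for a half-space, so
$$\E\{\one_K(\xi)e^{\ip z\xi}\}\ge\int_{-\infty}^xe^{sy}\varphi(y)dy=e^{s^2/2}\Phi(x-s).$$
Let $x$ be large. For $s\le x^{-2}$ this is at least $1-(1+o(1))p$. For $x^{-2}\le s\le x/2$ it is at least $e^{x^{-4}/2}\Phi(x/2)\ge1$. For $s\ge x/2$ it is at least $e^{x/2}\PP\{1\le\N\le2\}\ge1$.

(c) Fix $z_1$. The function $H(y)=\E\{g(\xi_1,y)e^{\ip{z_1}{\xi_1}}\}$ is log-concave and positive near $0$. Hence $H(y)e^{\ip{z_2}y}\le H(0)$ for some $z_2$ and all $y$. Taking $z=(z_1,z_2)$ gives $\I(g)\le H(0)$. Now minimise over $z_1$.
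\end{proof}

We record two consequences. First, let $Q$ be a probability measure with a centered density, and let $V=\ip e\xi$ with $|e|=1$. Applying (a) to that density and the indicator of a symmetric slab gives
\begin{equation}\label{tail}
Q\{|V|>s\}\le2\Psi(s),\qquad s>0.
\end{equation}
Second, let $Y$ be a continuous centered Gaussian process, $J$ a closed interval and $T$ a positive integer. Let $p_j$ be the probability that $Y$ leaves $J$ during $[j,j+1]$. If all $p_j\le p_0$, then (a) and (b), applied on finer and finer grids, give
\begin{equation}\label{prod}
\PP\{Y(t)\in J,\ t\in[0,T]\}\ge\exp\Bigl(-(1+\varepsilon)\sum_{j=0}^{T-1}p_j\Bigr).
\end{equation}

The next lemma bounds how much a convex penalty can reduce the probability of a convex event. The event may be very rare, and it enters the error only through its barycenter.

\begin{lem}\label{insert}
Let $W_1\ge0$ and $W_2$ be convex functions on $\R^d$ with Lipschitz gradients, and put $W=W_1+W_2$. Let $Q$ be the probability measure with the centered density $e^{-W+\ip z\cdot}/\I(e^{-W})$. Let $A$ be a convex set of positive measure on which $W_1=0$, and let $\beta=\E\{\xi\mid\xi\in A\}$. Then
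$$\log\frac{Q(A)}{\PP\{\xi\in A\}}\ge\E_Q\ip{\nabla W_1(\xi)}\beta-\E_Q\bigl\{W_2(\xi+\beta)-W_2(\xi)-\ip{\nabla W_2(\xi)}\beta\bigr\}.$$
\end{lem}

\begin{proof}
Put $p=\PP\{\xi\in A\}$. The law of $\xi-\beta$ given $\xi\in A$ has the centered density
$g(x)=p^{-1}\one_A(x+\beta)e^{-\ip\beta x-|\beta|^2/2}$. By Lemma \ref{corr}(a),
$$\I(e^{-W})Q(A)=p\,\E\bigl\{g(\xi)e^{-W_2(\xi+\beta)+\ip z{\xi+\beta}}\bigr\}\ge p\,e^{\ip z\beta}\,\I\bigl(e^{-W_2(\cdot+\beta)}\bigr).$$
For any $z'$, Jensen's inequality, $\E_Q\xi=0$ and $W_1\ge0$ yield
$$\frac{\E\, e^{-W_2(\xi+\beta)+\ip{z'}\xi}}{\I(e^{-W})}=\E_Q\,e^{W(\xi)-W_2(\xi+\beta)+\ip{z'-z}\xi}\ge\exp\E_Q\{W_2(\xi)-W_2(\xi+\beta)\}.$$
Finally, the gradient of $\exp(-W(x)+\ip zx-|x|^2/2)$ integrates to zero, so $z=\E_Q\nabla W(\xi)$. These three facts give the claim.
\end{proof}

We shall need the discrete version of \eqref{pick}; see Leadbetter et al.\ (1983, Section 12.2). There is a function $\delta_0(a)$, depending only on $\alpha$ and tending to $0$ as $a\downarrow0$, such that for every process satisfying \eqref{loc}, fixed $h,a>0$ and $q=av^{-2/\alpha}$,
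\begin{equation}\label{disc}
\pk{\max_{0\le jq<h}X(jq)>v}\ge(1-\delta_0(a)-o(1))\,h\mu(v),\qquad v\to\infty.
\end{equation}
The event $A$ below marks the start of a cluster of exceedances, as in O'Brien (1987).

\begin{lem}\label{local}
Let $V=V^{(n)}$ be standard stationary Gaussian processes with continuous paths and correlation functions $\rho=\rho_n$, and let $v=v_n\to\infty$. Suppose that $1-\rho(t)\le(1+o(1))(1-r(t))$ uniformly in $t$.

(a) $\PP\{\sup_{[0,1]}V\ge v\}\le(1+o(1))\mu(v)$.

(b) Fix $a\in(0,1)$ and an integer $D\ge1$. Put $q=av^{-2/\alpha}$, $m=\lceil D/q\rceil$ and $V_j=V(jq)$. Suppose also that $1-\rho(t)\ge(1-o(1))(1-r(t))$ uniformly in $t\ge q$, and that $\liminf_n\inf_t\rho(t)>-1$. Then the event
$$A=\{V_0\ge v+a^2/v,\ |V_{-j}|\le v\text{ for }1\le j\le m\}$$
satisfies $\PP(A)\ge(1-\delta(a)-o(1))\,q\mu(v)$. Here $\delta(a)$ depends only on $a$ and $\alpha$, and $\delta(a)\to0$ as $a\downarrow0$.
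\end{lem}

\begin{proof}
(a) Given $\varepsilon>0$, there is an integer $k$ such that $\rho(t)\ge r((1+\varepsilon)t)$ on $[0,1/k]$ for all large $n$. Apply Slepian's inequality and \eqref{pick} on $k$ intervals of length $1/k$, and let $\varepsilon\downarrow0$.

(b) Put $c=(1-a)^\alpha$. For large $n$ the correlations of $(V_j)$ are at most those of $\sqrt c\,X(jq)+\sqrt{1-c}\,\N$, with $\N$ independent of $X$. The process $\sqrt c\,X(t/(1-a))+\sqrt{1-c}\,\N$ satisfies \eqref{loc}. So Slepian's inequality and \eqref{disc} give
$$\pk{\max_{0\le j<2m}V_j>v}\ge\bigl(1-\delta_0(a-a^2)-o(1)\bigr)\,2D(1-a)\mu(v).$$
By (a), $\PP\{\max_{0\le j<m}V_j>v\}\le(1+o(1))D\mu(v)$.

The numbers $\pi_k=\PP\{V_0>v,\ V_{-j}\le v\text{ for }1\le j\le k\}$ decrease in $k$, and $\sum_{0\le k<M}\pi_k=\PP\{\max_{0\le j<M}V_j>v\}$. Hence
$$\pi_m\ge\frac1m\sum_{k=m}^{2m-1}\pi_k\ge\bigl(2(1-a)(1-\delta_0(a-a^2))-1-o(1)\bigr)\,q\mu(v).$$
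To pass from $\pi_m$ to $\PP(A)$ we subtract two terms. The first is
$\PP\{v<V_0<v+a^2/v\}\le a^2\varphi(v)/v\sim aq\mu(v)/\Ha$.
The second is $\sum_{j\le m}\PP\{V_0-V_{-j}>2v\}$. It is at most $m\Psi((1+c_1)v)$ for some $c_1>0$, which is $o(q\mu(v))$.
\end{proof}

We can now bound the escape rates from above. The quadratic change of measure used here is familiar from the study of the free field between two walls; see Bricmont, El Mellouki and Fr\"ohlich (1986). We apply it only to the top part of the spectrum.

\begin{lem}\label{upper}
Let $\kappa\in\{1,2\}$. If $F_s=0$, then as $u,\lambda\to\infty$
$$\overline\theta_\kappa(u)\le(1+o(1))\,\kappa\mu\bigl(u/\sigma(\lambda)\bigr)+\frac1{4\pi}\int\log_+\frac{2f(\omega)}\lambda\,d\omega.$$
If $F_s\ne0$, then $\overline\theta_\kappa(u)=o(\mu(u))$.
\end{lem}

\begin{proof}
Put $s=\lambda/2$, $c=1/(2\pi s)$ and $g=(f-s)_+$. Write $X=Y+Z$ with independent stationary $Y$ and $Z$, whose spectral measures are $f_sd\omega$ and $G=g\,d\omega+F_s$. For an integer $T$ define a probability measure $\PP_T$ by
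$$d\PP_T=\mathcal Z_T^{-1}\exp\Bigl(-\frac c2\int_0^TZ(t)^2dt\Bigr)d\PP.$$
Then $\PP\ge\mathcal Z_T\PP_T$ on all events. We estimate the two factors as $T\to\infty$, with $u$ and $\lambda$ fixed.

\emph{The normalising constant.} Let $\Sigma_T$ be the covariance operator of $Z$ on $L^2[0,T]$. Then $-2\log\mathcal Z_T=\operatorname{tr}\log(\mathrm{Id}+c\Sigma_T)$. For $e_\omega(t)=T^{-1/2}e^{i\omega t}$ we have $\ip{\Sigma_Te_\omega}{e_\omega}=2\pi(G*K_T)(\omega)$, where $K_T(\omega)=(2\pi T)^{-1}|\int_0^Te^{i\omega t}dt|^2$ is the Fej\'er kernel. Compute the trace in the orthonormal basis $(e_{\omega+2\pi k/T})_{k\in\mathbb Z}$, use the concavity of the logarithm, and average over $\omega\in[0,2\pi/T]$. This gives
$$-\frac{4\pi}T\log\mathcal Z_T\le\int\log\Bigl(1+\frac{G*K_T}s\Bigr)\le\int\log\Bigl(1+\frac{g*K_T}s\Bigr)+\int\log\Bigl(1+\frac{F_s*K_T}s\Bigr).$$
Since $g*K_T\to g$ in $L^1$, the first integral on the right tends to $\int\log(1+g/s)=\int\log_+(f/s)$.

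The second integral tends to $0$. Indeed, let $O$ be an open set of small Lebesgue measure $|O|$ that carries the singular part. The mass of $F_s*K_T$ outside $O$ tends to $0$. By Jensen's inequality, the integral over $O$ is at most $|O|\log(1+1/(s|O|))$, which is small with $|O|$.

\emph{The tilted process.} Let $B$ be an independent two-sided Brownian motion. Let $\mathcal F_I$ be generated by the increments of $\sqrt c\int_0^tZ+B(t)$ over an interval $I$. Under $\PP_T$ the process $Y$ keeps its law and stays independent of $Z$. On $[0,T]$ the process $Z$ acquires the law of $Z-\E\{Z\mid\mathcal F_{[0,T]}\}$, because both laws are centered Gaussian with covariance operator $\Sigma_T(\mathrm{Id}+c\Sigma_T)^{-1}$. So, by stationarity, the law of $X(j+\cdot)$ on $[0,1]$ under $\PP_T$ is that of $Y+Z-\E\{Z\mid\mathcal F_{[-j,T-j]}\}$.

By martingale convergence in $L^1(C[0,1])$, the latter process tends to $\tilde X=Y+Z-\E\{Z\mid\mathcal F_\R\}$ as $\min(j,T-j)\to\infty$. By Wiener's formula for two-sided filtering, the singular component of $Z$ is recovered exactly, and the error is stationary with spectral density $g/(1+2\pi cg)$. Hence $\tilde X$ has the spectral density
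$$\tilde f=f_s+\frac{sg}{s+g},\qquad f_{\lambda/2}\le\tilde f\le f_\lambda.$$

Let $J=(-\infty,u]$ if $\kappa=1$ and $J=[-u,u]$ if $\kappa=2$. Let $p_j$ be the $\PP_T$-probability that $X$ leaves $J$ during $[j,j+1]$. By Anderson's inequality, $p_j\le1-P_2(1,u)\le p_0$ for $u\ge u_0(\varepsilon)$, whatever $\lambda$ is. By the convergence above, $\limsup_TT^{-1}\sum_jp_j\le\kappa\PP\{\sup_{[0,1]}\tilde X\ge u\}$. Now \eqref{prod} and the monotonicity of $P_\kappa$ in $T$ give
$$\overline\theta_\kappa(u)\le(1+\varepsilon)\kappa\,\pk{\sup_{[0,1]}\tilde X\ge u}+\frac1{4\pi}\int\log_+\frac{2f}\lambda.$$

If $F_s=0$, the variance of $\tilde X$ tends to $1$ and is at most $\sigma^2(\lambda)$. Lemma \ref{local}(a), applied to the standardised $\tilde X$, gives the first claim. If $F_s\ne0$, the variance of $\tilde X$ is at most $1-F_s(\R)<1$, and $\E\sup_{[0,1]}\tilde X\le\E\sup_{[0,1]}X$. By the Borell--TIS inequality the probability above is $o(\mu(u))$ uniformly in $\lambda$. Letting $\lambda\to\infty$ gives the second claim.
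\end{proof}

For the opposite bound we replace probabilities by the functional $\I$. For $\kappa=2$ the two coincide. For $\kappa=1$ we use an averaging argument in the spirit of the smoothing lemma of Feldheim, Feldheim and Mukherjee (2021).

\begin{lem}\label{center}
Assume (C2). For all large $u$, all $T\ge1$ and all finite $S\subset[0,T]$,
$$P_1\bigl((1+u^{-1})T,u\bigr)\le\I\bigl\{\one(X(t)\le u+u^{-2},\ t\in S)\bigr\}.$$
\end{lem}

\begin{proof}
Put $\ell=T/u$. Let $K$ be the set of paths bounded above by $u$ on $[0,T+\ell]$, and let $p=\PP\{X\in K\}$. By Royen's inequality $p\ge P_2(1,u)^{\lceil2T\rceil}$, so $\log(1/p)\le CT\mu(u)$.

The Gaussian Hilbert space of $X$ contains an element $\zeta$ such that $\E\{\eta\zeta\}=\E\{\eta\mid X\in K\}$ for all $\eta$ in that space. Jensen's inequality gives $e^{\E\zeta^2/2}\ge\E\{\one_K(X)e^\zeta\}\ge pe^{\E\zeta^2}$. Hence $\E\zeta^2\le CT\mu(u)$.

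Put $\chi(t)=\E\{X(t)\zeta\}$. By the Cameron--Martin formula and Jensen's inequality, for every $\eta$,
$$\E\{\one_K(X+\chi)e^\eta\}=\E\bigl\{\one_K(X)e^{\eta-\E\{\eta\zeta\}+\zeta-\E\zeta^2/2}\bigr\}\ge pe^{\E\zeta^2/2}\ge p.$$
Now fix $\eta$ in the span of $\{X(t),t\in S\}$. For $x\in\R^S$ put $H(x)=\E\{\one(X(t)+x_t\le u,\ t\in S)e^\eta\}$. By the last display and stationarity, $H(\chi(\cdot+s))\ge p$ for every $s\in[0,\ell]$. Since $H$ is log-concave, it follows that $H(\bar\chi)\ge p$, where $\bar\chi(t)=\ell^{-1}\int_0^\ell\chi(t+s)ds$.

By (C2), the variance of $\ell^{-1}\int_0^\ell X$ is at most $\int\min(1,4/(\ell\omega)^2)F(d\omega)\le C/\ell$. Therefore
$$\bar\chi(t)^2\le C\,\E\zeta^2/\ell\le Cu\mu(u)\le u^{-4}.$$
As $H$ decreases in each coordinate, $H(-u^{-2},\dots,-u^{-2})\ge p$. Take the infimum over $\eta$.
\end{proof}

The following lemma is the main step. Constraints are added one at a time, as in the proof of Janson's inequality by Boppana and Spencer (1989).

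\begin{lem}\label{lower}
Let $F_s=0$. Let $\kappa=2$, or let $\kappa=1$ and assume (C2). Let $u=u_n\to\infty$ and $\lambda=\lambda_n\to\infty$, and put $w=u/\sigma(\lambda)$ and $L=L(w)$. Suppose that (C1) holds or that $u^2R(\lambda)\to0$. Suppose further that $\lambda=o(L)$ and that, for some $\varepsilon_n\to0$,
\begin{equation}\label{reg}
w^2\bigl(R(s)-R(\lambda)\bigr)\le\varepsilon_n\log(L/s)\qquad\text{whenever }L^{1/2}\le s\le\lambda.
\end{equation}
Then $\underline\theta_\kappa(u)\ge(1-o(1))\,\kappa\mu(w)$.
\end{lem}

\begin{proof}
\emph{Step 1: a clipped and band-limited process.} Choose $N=N_n\to\infty$ with $N\le w$ and $N(\lambda/L)^{1/8}\to0$. Put
$$h=f_\lambda\one(|\omega|\le Nw^{2/\alpha}),\qquad\sigma_0^2=\int h,\qquad v=(u+u^{-2})/\sigma_0.$$
Let $V$ be the standard stationary process with spectral density $h/\sigma_0^2$, and let $\rho$ be its correlation function. Since $F\{|\omega|>2/t\}\le t^{-1}\int_{-t}^t(1-r)=O(t^\alpha)$, we have $\int(f_\lambda-h)=o(w^{-2})$. Hence
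$$v=w+o(1/w),\qquad\mu(v)\sim\mu(w),\qquad v^2\mu(v)\sim1/L,\qquad\log L\sim v^2/2.$$

Fix $a\in(0,1)$ with $\delta(a)<1/2$, and an integer $D$ to be chosen in Step 3. Define $q,m,V_j,A$ as in Lemma \ref{local}(b). We check the hypotheses of that lemma.

Since $F_s=0$, we have $r(t)\to0$ as $t\to\infty$ and $\inf r>-1$. Also $1-r(t)\ge C^{-1}\min(1,|t|^\alpha)$. Since $h/\sigma_0^2\to f$ in $L^1$, we have $\rho\to r$ uniformly. Moreover,
$$0\le1-r(t)-\sigma_0^2(1-\rho(t))=\int(1-\cos\omega t)(f-f_\lambda)d\omega+o(v^{-2}).$$
Under (C1) the integral is at most $CR(\lambda)\min(1,t^2)$. Under the alternative hypothesis it is $o(v^{-2})$. In both cases the right side is $o(1-r(t))$ uniformly in $t\ge q$. Therefore
\begin{equation}\label{PA}
\PP(A)\ge(1-\delta(a)-o(1))\,q\mu(v),\qquad\text{where}\quad q\mu(v)=a\Ha\Psi(v).
\end{equation}

\emph{Step 2: adding one constraint at a time.} Let $J=(-\infty,v]$ if $\kappa=1$ and $J=[-v,v]$ if $\kappa=2$. Put
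$$U(y)=a^{-6}v^2\operatorname{dist}(y,J)^2,\qquad \I_k=\I\Bigl\{\exp\Bigl(-\sum_{j=1}^kU(V_j)\Bigr)\Bigr\}.$$
The process $X$ is the sum of $\sigma_0V$ and an independent centered Gaussian process. So Lemma \ref{corr}(c), combined with symmetry if $\kappa=2$ and with Lemma \ref{center} if $\kappa=1$, gives
\begin{equation}\label{red}
P_\kappa\bigl((1+u^{-1})T,u\bigr)\le\I_{\lfloor T/q\rfloor},\qquad T\ge1.
\end{equation}

For $k\ge m$, represent $V_{-k},\dots,V_0$ as linear functions of $\xi$. Put
$$W_1=\sum_{1\le j\le m}U(V_{-j}),\qquad W_2=\sum_{m<j\le k}U(V_{-j}),$$
and let $Q=Q_k$ be the measure of Lemma \ref{insert}. The optimal tilt for $\I_k$ is admissible in the infimum defining $\I_{k+1}$. Hence, by stationarity, $\I_{k+1}\le\I_k\,\E_Qe^{-U(V_0)}$.

On $A$ we have $U(V_0)\ge a^{-2}$. If $\kappa=2$, the same is true on the disjoint event $-A$, and $Q$ is symmetric. Thus
\begin{equation}\label{ratio}
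\I_{k+1}/\I_k\le1-\kappa(1-e^{-1/a^2})\,Q_k(A).
\end{equation}
We shall prove that
\begin{equation}\label{goal}
Q_k(A)\ge(1-o(1))\,\PP(A)\quad\text{uniformly in }k\ge m.
\end{equation}
Given this, \eqref{PA}--\eqref{ratio} yield $\underline\theta_\kappa(u)\ge\kappa(1-e^{-1/a^2})(1-\delta(a)-o(1))\mu(v)$. The lemma then follows on letting $a\downarrow0$.

\emph{Step 3: the barycenter of $A$.} From now on $C$ may depend on $a$, but not on $D$, $k$ or $n$. The index $n$ is large in terms of $a$ and $D$.

Let $\zeta$ be the element of the span of $V_{-m},\dots,V_0$ such that $\E\{\eta\zeta\}=\E\{\eta\mid A\}$ for all $\eta$ in the Gaussian space of $V$. Put $\beta_j=\E\{V_{-j}\mid A\}$, and write $\zeta=\beta_0V_0+\zeta'$ with $\zeta'$ independent of $V_0$. We have $A\subset\{V_0>v\}$, and $\PP(A)\ge\Psi(v)/C$ by \eqref{PA}. Hence
$$0\le\beta_0\le\frac{\varphi(v)}{\PP(A)}\le Cv,\qquad
\E\zeta'^2=\E\{\zeta'\mid A\}\le\frac{\Psi(v)\,\E|\zeta'|}{\PP(A)}\le C(\E\zeta'^2)^{1/2}.$$
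So $\E\zeta'^2\le C$ and $|\beta_j|\le Cv|\rho(jq)|+C$. Since $\rho\to r$ uniformly and $r(t)\to0$, we can fix $D$ so that
\begin{equation}\label{small}
|\beta_j|\le v/20\qquad\text{for all }j>m.
\end{equation}
The spectral representation of $\zeta'$ provides a function $\phi$ with
\begin{equation}\label{spec}
\beta_j=\int e^{-ijq\omega}\bigl(\beta_0\sigma_0^{-2}+\phi(\omega)\bigr)h(\omega)d\omega,\qquad\int|\phi|^2h\le C.
\end{equation}

The set $A$ is convex and $W_1$ vanishes on it, so Lemma \ref{insert} applies. By \eqref{tail}, $\E_Q|U'(V_{-j})|\le Cv^2\Psi(v)$. Thus the term containing $W_1$ is $O(mv^3\Psi(v))=o(1)$. For the term containing $W_2$, note that
$$U(y+x)-U(y)-U'(y)x\le Cv^2x^2\,\one(|y|>v-|x|).$$
Also $\Psi(v-x)\le C\Psi(v)e^{vx}$ for $0\le x\le v/2$, and $v^2\Psi(v)\le Cq/L$. By \eqref{tail} and \eqref{small}, the claim \eqref{goal} therefore follows from
\begin{equation}\label{sum}
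q\sum_{j>m}\beta_j^2\,e^{v|\beta_j|}=o(L).
\end{equation}

\emph{Step 4: proof of \eqref{sum}.} For integers $l\ge0$, let $\mathcal J_l$ be the set of $j>m$ with $l/2\le v|\beta_j|<(l+1)/2$. By \eqref{small}, only values $l\le v^2/10\le\frac12\log L$ occur. For such $l$ put
$$s_l=\min(\lambda,Le^{-l}),\qquad h_l=\min(h,s_l).$$
Define $\beta_j^{(l)}$ by the first formula in \eqref{spec} with $h_l$ in place of $h$.

By \eqref{reg}, $v^2\int(h-h_l)\le v^2(R(s_l)-R(\lambda))\le2\varepsilon_nl$. The Cauchy--Schwarz inequality then gives, for large $n$,
$$v|\beta_j-\beta_j^{(l)}|\le C\varepsilon_nl+C(\varepsilon_nl)^{1/2}\le l/4.$$
Consequently $|\beta_j|\le2|\beta_j^{(l)}|$ for $j\in\mathcal J_l$.

A progression $\omega+(2\pi/q)\mathbb Z$ meets the support of $h$ in at most $CN$ points. So Parseval's identity and the Cauchy--Schwarz inequality give
$$q\sum_{j\in\mathbb Z}|\beta_j^{(l)}|^2\le CN\int(v^2+|\phi|^2)h_l^2\le CN\Bigl(v^2\int\min(f,s_l)^2+s_l\Bigr).$$
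For $s\le\lambda$ we use the identities
$$\int\min(f,s)^2=\int_0^s2x\,|\{f>x\}|\,dx,\qquad \int_{x_1}^{x_2}|\{f>x\}|\,dx=R(x_1)-R(x_2).$$
Split $[0,s]$ into the intervals $[se^{-i-1},se^{-i}]$, $i\ge0$. Those that reach below $L^{1/2}$ contribute at most $2eL^{1/2}$ in total. To the others we apply \eqref{reg}. This gives
$$v^2\int\min(f,s)^2+s\le Cv^2L^{1/2}+Cs\bigl(1+\log(L/s)\bigr)\le Cv^2L^{1/2}+CL(s/L)^{7/8}.$$
Since $(s_l/L)^{7/8}\le(\lambda/L)^{1/8}e^{-3l/4}$, the left side of \eqref{sum} is at most
$$CN\sum_{0\le l\le v^2/10}e^{l/2}\Bigl(v^2L^{1/2}+L(\lambda/L)^{1/8}e^{-3l/4}\Bigr)\le L^{3/5+o(1)}+CN(\lambda/L)^{1/8}L=o(L).$$
This proves \eqref{sum}, and with it the lemma.
\end{proof}

\noindent{\it Proof of Theorem \ref{T1}.} If $F_s\ne0$, then $R(\lambda)\log\lambda\to\infty$, and $\theta_\kappa(u)=o(\mu(u))$ by Lemma \ref{upper}. So (i) and (ii) hold in that case, and we may assume $F_s=0$.

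Take $\lambda=e^{c'u^2/2}$ with $c'>1$ in Lemma \ref{upper}. The integral there is at most $2/\lambda$. This is $o(\mu(u/\sigma(\lambda)))$, because $\sigma(\lambda)\to1$. So the upper bound in \eqref{sand} holds, and (C1) is not needed for it.

Next take $\lambda=e^{cu^2/2}$ with $0<c<1$ in Lemma \ref{lower}. For $L^{1/2}\le s\le\lambda$ we have $\log(L/s)\ge(1-c-o(1))w^2/2$ and $R(s)\le R(L^{1/2})\to0$. So \eqref{reg} holds, and also $\lambda=o(L)$. This proves the lower bound in \eqref{sand}, under either (C1) or \eqref{crit}.

Put $\Gamma(y)=yR(e^y)$. As $u\to\infty$ and $x\downarrow0$,
$$\frac{\mu(u/\sqrt{1-x})}{\mu(u)}=(1+o(1))\exp\Bigl(-\frac{u^2x}{2(1-x)}\Bigr)=e^{-u^2x/2}+o(1).$$
Thus the two bounds in \eqref{sand} give, respectively, the two bounds in
$$e^{-\Gamma(cu^2/2)/c}-o(1)\le\frac{\theta_\kappa(u)}{\kappa\mu(u)}\le e^{-\Gamma(c'u^2/2)/c'}+o(1).$$
If the ratio tends to $1$, the upper bound forces $\Gamma\to0$. If $\Gamma\to0$, both bounds are available and the ratio tends to $1$. This proves (i). Under (C1), take upper and lower limits and let $c,c'\to1$ to get (ii).

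For (iii), choose $T_n\to\infty$ such that $F_n=F([-1/T_n,1/T_n])$ satisfies $T_nF_n\to\infty$. Let $M>|u|$. The function
$$\chi(t)=\frac{2M}{F_n}\int_{|\omega|\le1/T_n}\cos(\omega t)F(d\omega)$$
is at least $M$ on $[0,T_n]$, and its squared Cameron--Martin norm is $4M^2/F_n$. The Cameron--Martin formula and symmetry give
$$P_1(T_n,u)\ge\pk{\sup_{[0,T_n]}|X+\chi|\le u+M}\ge e^{-2M^2/F_n}P_2(T_n,u+M).$$
Hence $\underline\theta_1(u)\le\theta_2(u+M)$. By \eqref{sub}, this tends to $0$ as $M\to\infty$. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{T2}.} Part (i) was established in the previous proof. For (ii) and (iii), write $v=v(u)$, $L=L(v)$ and $y=\log L\sim v^2/2$. Put $\tilde R(y)=R(e^y)$ and
$$\Delta(y)=y\sup_{1\le k\le2y/3}\frac{\tilde R(y-k)-\tilde R(y+k)}k.$$
We first show that $\theta_\kappa(u)\sim\kappa\mu(v)$ along any sequence $u\to\infty$ on which $\Delta(y)\to0$.

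For the upper bound take $\lambda=L$ in Lemma \ref{upper}. Then $u/\sigma(\lambda)=v$ by \eqref{eff}, and
$$\int\log_+\frac{2f}L=\int_{L/2}^\infty|\{f>x\}|\frac{dx}x\le\sum_{k\ge0}\frac{\tilde R(y+k-1)-\tilde R(y+k)}{Le^{k-1}}\le\frac CL\Bigl(\frac{\Delta(y)}y+e^{-y/2}\Bigr)=o(\mu(v)).$$

For the lower bound choose $k\to\infty$ with $k=o(y)$ and $k\Delta(y)\to0$, and take $\lambda=Le^{-k}$ in Lemma \ref{lower}. Then $R(\lambda)-R(L)=o(v^{-2})$. Hence $w=v+o(1/v)$, $\mu(w)\sim\mu(v)$ and $L(w)\sim L$. For $L(w)^{1/2}\le s\le\lambda$ we have $1\le\log(L/s)\le2y/3$, and so
$$R(s)-R(\lambda)\le\Delta(y)\log(L/s)/y.$$
This gives \eqref{reg}, and Lemma \ref{lower} yields the lower bound.

Under the hypothesis of (iii), summing over unit steps shows that $\Delta(y)\to0$ as $y\to\infty$. This proves (iii).

For (ii) put $d_j=\tilde R(2^{j-2})-\tilde R(2^{j+2})$. Since $\sum d_j\le4$, there are $\eta_j\downarrow0$ with $\sum d_j/\eta_j<\infty$. Apply the Hardy--Littlewood maximal inequality to the measure $-d\tilde R$ restricted to $[2^{j-2},2^{j+2}]$. It gives
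$$\bigl|\{y\in[2^j,2^{j+1}]:\Delta(y)>\eta_j\}\bigr|\le C2^jd_j/\eta_j.$$
The union $E'$ of these sets, over all large $j$, satisfies $\int_{E'}dy/y<\infty$, and $\Delta\to0$ outside $E'$.

Let $E$ be the corresponding set of levels $u$. We have $\log u=\log v+\log\sigma(e^y)$. Here $d\log v/dy\sim1/(2y)$, while $\log\sigma(e^y)$ is continuous, nondecreasing and bounded above. Hence $\int_Edu/u<\infty$. \hfill$\Box$

\medskip
\noindent{\bf Example} (the set $E$ is needed){\bf.} For $j\ge1$ let $\delta_j=4^{-j^2}$, $\lambda_j=\exp(\delta_j^{-2})$ and $\omega_j=\delta_j/(2\lambda_j)$. Let $f=\lambda_j$ on $\{\omega_j<|\omega|<2\omega_j\}$, so that this set has mass $\delta_j$. On $\{1\le|\omega|\le2\}$ choose $f$ bounded and even so that $\int f=1$ and $\int\omega^2f=2$. Let $f=0$ elsewhere. Then (C1) holds, and \eqref{loc} holds with $\alpha=2$, so $\mu(v)$ is of order $e^{-v^2/2}$.

Write $\delta=\delta_j$ and choose $v$ with $L(v)=\lambda_j/2$. Then $v^2\delta\to\infty$ and $R(L(v))\sim\delta/2$. The corresponding level is $u=v(1-\delta/4+o(\delta))$. Write $X=Y+Z$, where $Z$ carries the frequencies $|\omega|<2\omega_j$ and so has variance $(1+o(1))\delta$. By independence, $\theta_2(u)$ is at most the rate of $Y$ at level $u-v\delta/8$ plus the rate of $Z$ at level $v\delta/8$.

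In units of standard deviations, these two levels are $v(1+\delta/8+o(\delta))$ and $(1+o(1))v\sqrt\delta/8$. Apply \eqref{sub}, with $T=1$ for $Y$ and $T=1/\omega_j$ for $Z$, together with Rice's formula. For large $j$ this gives
$$\theta_2(u)\le C\mu(v)e^{-v^2\delta/9}+C\omega_je^{-v^2\delta/130}.$$
Since $\omega_j=v^2\delta\mu(v)/4$, we get $\theta_2(u)=o(\mu(v(u)))$ along these levels.

\medskip
\noindent{\it Proof of Corollary \ref{C}.} By \eqref{sub} and subadditivity, for every $T_0>0$,
\begin{equation}\label{two}
T\theta_2(u)\le-\log P_2(T,u)\le-(T/T_0+1)\log P_2(T_0,u).
\end{equation}

(i) For fixed $T_0$, the right side is at most $(2+o(1))(T+T_0)\mu(u)$ by \eqref{pick}, and $T_0$ may be arbitrarily small. So the uniform statement is equivalent to $\theta_2(u)\sim2\mu(u)$, and Theorem \ref{T1}(i) applies. The Gumbel limit is the case $u=b_T+x/a_T$.

(iii) By P\'olya's criterion $F_s=0$, and
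$f(\omega)=(\pi\omega)^{-1}\int_0^\infty|r'(t)|\sin(\omega t)dt\le1/(\pi|\omega|)$. So (C1) holds. The hypothesis on $r'$ gives $r(MT)=r(T)+o(1/\log T)$, locally uniformly in $M>0$. We claim that
\begin{equation}\label{Rr}
R(\lambda)=r(\lambda\log\lambda)+o(1/\log\lambda).
\end{equation}

Put $T=\lambda\log\lambda$. Let $r_2$ equal $r$ on $[T,\infty)$ and equal the tangent to $r$ at $T$ on $[0,T]$. Both $r_2$ and $r_1=r-r_2$ are convex and decrease to $0$, so both are covariance functions. The spectral density of $r_1$ is therefore at most $f$. It is also at most
$$\frac1\pi\int_0^T(r(t)-r(T))dt=\frac1\pi\int_0^Tt|r'(t)|dt=o(\lambda).$$
Hence $R(\lambda)\le r_2(0)=r(T)+o(1/\log T)$.

For the reverse inequality, let $k$ be the characteristic function of the triangular density on $[-MT,MT]$. Since $0\le k\le1$,
$$R(\lambda)\ge\int(f-\lambda)k\ge r(MT)-\frac{2\pi}{M\log\lambda}.$$
As $M$ is arbitrary, \eqref{Rr} follows.

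By \eqref{Rr}, Theorem \ref{T2}(iii) applies. Now let $T\to\infty$ and choose a large $v$ with $T\mu(v)=e^{-x}$. Then $v=b_T+(x+o(1))/a_T$ and $L(v)\log L(v)\sim Te^x/2$. By \eqref{Rr} the corresponding level is
$$u=(1-r(T))^{1/2}\bigl(b_T+(x+o(1))/a_T\bigr),$$
and $T\theta_2(u)\to2e^{-x}$. Since $\theta_2$ is monotone and $x$ is arbitrary, the term $o(1)$ can be dropped. In the setting of Theorem A(ii), the monotonicity of $r(t)\log t$ gives $t|r'(t)|\log t\le r(t)\to0$, so those processes are covered.

(ii) By convexity, $t|r'(t)|\le2(r(t/2)-r(t))=o(1/\log t)$. So (C1) and \eqref{Rr} hold, and $R(\lambda)\log\lambda\to\gamma$. Theorem \ref{T1}(ii) gives $\theta_2(u)\sim2e^{-\gamma}\mu(u)$, which settles the left side of \eqref{two}. On the right side take $T_0=\tau/\mu(u)$ and apply Theorem A(i). It remains to let $\tau\to\infty$ and to note that
$$-\tau^{-1}\log\E\exp\bigl(-2\tau e^{-\gamma}\cosh(\sqrt{2\gamma}\,\N)\bigr)\to2e^{-\gamma}.$$
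This completes the proof. \hfill$\Box$

\end{document}
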